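# Risk-averse multistage equilibria with incomplete markets: a polynomial approximation scheme in fixed state dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When risk cannot be fully traded, competitive equilibria of risk-averse agents need not be unique, and need not solve the social planner's problem. We consider price takers who solve bounded multistage linear programs, with stagewise independent noise, relatively complete recourse and bounded prices. Each has its own nested risk measure: a mean-AV@R, or the worst of a fixed number of them. For a fixed total number of state variables, we compute an ε-equilibrium in time polynomial in the horizon, the size of the stage data and 1/ε, where ε is measured against a bound on the range of one-stage profits. The same computation gives deterministic welfare bounds valid for all time-consistent equilibria. The exponent is linear in the state dimension, which is optimal up to a constant factor under the Exponential Time Hypothesis.

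**Keywords.** Stochastic equilibrium, Incomplete markets, Risk measures, Dynamic programming, Duality

**AMS subject classification.** 90C15, 90C39, 91B50, 68Q25

## 1 Introduction

Hydrothermal systems are usually planned by solving one multistage stochastic program, most often with Stochastic Dual Dynamic Programming (SDDP) [PP91]. The scenario tree grows exponentially with the horizon. Nevertheless, for a fixed state dimension and under Lipschitz assumptions, methods of this family need only polynomially many iterations [Lan22, ZS22, Lec26]. For nested risk measures, da Costa and Leclère [dCL23] showed that the dual problem also decomposes in time, and used it to obtain converging deterministic upper bounds.

Many such systems are run by competing firms, each with its own attitude to risk. If every risk can be traded and the agents' risk sets intersect, welfare theorems relate the market to a single risk-averse planner [RS15, PFW16, FP22]. With incomplete markets this reduction fails. Even a two-stage market can have several isolated equilibria, of which standard solvers find only some [GLP18]. The general formulation is a complementarity problem on the whole tree. We ask whether one can avoid the tree, both to find an equilibrium and to bound what can happen in the others.

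**The market.** There are $T$ stages, each with $J$ outcomes ($J$ may depend on the stage). A node $\nu$ of depth $t$ is a sequence of $t$ outcomes. Its children are $\nu j$, and the root is $o$. The noise is stagewise independent: the data at a node depend only on its depth $t$ and its last outcome $j$. We omit these indices when they are clear.

At each node $\nu\ne o$, goods are traded at a price vector $p_\nu$ in a box $P$. The bounds of $P$ are the prices at which surplus is disposed of and demand is shed.

Agent $i\in I$ has a state in $X^i=[0,1]^{n_i}$, with given initial value $x^i_o$. We allow $n_i=0$, as for consumers or thermal plants. Let $I_s$ be the set of agents with $n_i\geq1$, and let $n=\sum_i n_i\ge1$.

A *move* of agent $i$ is a point $y$ of a nonempty polytope $Y^i_{tj}$. Its coordinates are an incoming state $y^-\in X^i$, an outgoing state $y^+\in X^i$, and any number of controls. The move sells $G^i_{tj}y$, has an affine cost $c^i_{tj}(y)$, and earns
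$$f^i_{tj}(y,p)=p^\top G^i_{tj}y-c^i_{tj}(y).$$
A *plan* is a family of moves $(y_\nu)_{\nu\neq o}$ with $y_{\nu j}^-=x_\nu$, where $x_\nu:=y_\nu^+$ for $\nu\ne o$.

As we work with profits, a coherent risk measure takes the form $\rho^i_t(z)=\min_{q\in\mathcal Q^i_t}q^\top z$, for a polytope $\mathcal Q^i_t$ of probability vectors. The value of a plan is $U^i_o$, where
$$U^i_\nu=\rho^i_{t+1}\Big(\big(f^i(y^i_{\nu j},p_{\nu j})+U^i_{\nu j}\big)_{j\in[J]}\Big)\tag{1}$$
at depth $t<T$, and $U^i_\nu=1$ at the leaves. This constant terminal payment only simplifies the estimates.

With $e(y)=\sum_iG^iy^i$ the excess supply, the *clearing gap* is
$$\Delta(y,p)=\max_{p'\in P}\,(p-p')^\top e(y)\ \ge 0 .$$
It vanishes exactly when goods in surplus are at their floor price and goods in shortage are at their cap.

**Definition 1.** Prices and plans form an *ε-equilibrium* if no agent can increase $U^i_o$ by more than ε by changing its plan at these prices, and the clearing gaps sum to at most ε along every scenario. An *equilibrium* is a $0$-equilibrium.

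We make three assumptions throughout.

- **(A1) Relatively complete recourse.** For all $i,t,j$ and $x\in X^i$, some $y\in Y^i_{tj}$ has $y^-=x$.
- **(A2) Choice of unit.** For $i\in I_s$, we have $0\le f^i_{tj}\le1$ on $Y^i_{tj}\times P$. This is obtained by adding constants and taking a bound on the range of these profits as the monetary unit.
- **(A3) Risk sets.** For $i\in I_s$, each $\mathcal Q^i_t$ is given as the convex hull of at most $K$ nonempty sets
$$\Big\{q:\ \underline q\le q\le\overline q,\ \textstyle\sum_jq_j=1\Big\},\qquad 0\le\underline q\le\overline q\le1.\tag{2}$$

A convex combination of the mean and an AV@R has $K=1$, whatever the agent's parameters and beliefs. The worst case over $K$ given probabilities also satisfies (A3). No market for risk is assumed. Contracts with position limits can be included, the contract being a good and each position a state variable.

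To compare equilibria we add an *observer*, with index $0$, no state and no decision. Its stage payoff $f^0_{tj}(y,p)\in[0,1]$ is any affine function of all the moves and the price. Its value $U^0_o$ is given by (1), with risk sets as in (A3). After scaling, $U^0_o$ can represent risk-adjusted social welfare, expected emissions or an average price. We write $I_0=I_s\cup\{0\}$.

**Earlier work.** Enlarging the state of an economy is a classical idea. Marginal values are used as states in [KP80], promised payoffs in [APS90], and both in [PS01]. Recursions on sets of equilibrium states appear in [DGMM94], and numerical methods with enlarged or dual states in [KS03, DL12, FMPS14]. Passing tables of discretized local equilibria along a tree is the method of [KLS01]. Geometric grids are a standard tool for approximation schemes in dynamic programming [HKL+14]. We use all of these ideas. To our knowledge, no earlier algorithm for the markets above has a running time polynomial in the horizon.

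Our starting point is the homogeneity of the dual recursion of [dCL23]. Different agents can give the same node risk-adjusted probabilities whose ratio is exponential in $T$. Homogeneity removes these probabilities from the state, and leaves one affine cut per agent.

**Contributions.** Under (A1)–(A3), with $N$ the bit size of the stage data, we

i) characterize time-consistent equilibria by local conditions on one cut per agent, and check rounded versions of these conditions efficiently;

ii) compute an ε-equilibrium, with exactly feasible plans, in time $(N/\varepsilon)^{O(nK)}$;

iii) bound, in the same time, the observer's value over all time-consistent equilibria, which are all the equilibria if every vector in the agents' risk sets is positive;

iv) show that the exponent cannot be $o(n)$ unless the Exponential Time Hypothesis fails.

The numbers of stages, outcomes, goods, controls and stateless agents enter only through $N$. No Lipschitz constant has to be supplied, and the true ones may be exponential in $T$.

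## 2 Time decomposition of a risk-averse equilibrium

### 2.1 A two-stage example

We first recall why the physical state is not enough, leaving aside the normalization (A2). A risk-neutral firm observes a unit cost $c\in\{1,2\}$ and builds a stock $x\in[0,1]$. In a deterministic second stage it can sell up to $x$. The demand is $1/2$ and $P=[0,3]$.

If $p>c$, the firm sells $1$, and the surplus forces $p=0$. If $p<c$, it sells nothing, and the shortage forces $p=3$. Hence $p=c$ and $x=1/2$. The two histories lead to the same stock but to different prices. The market has to remember the marginal value that justified the earlier decision.

### 2.2 Bounding the dual state

Fix the prices and an agent, whose index we drop. Its best-response values are given by $V_\nu=1$ at the leaves and
$$\dot V_\nu(x)=\max_{y\in Y,\ y^-=x}\ f(y,p_\nu)+V_\nu(y^+),\qquad V_\nu(x)=\rho\big((\dot V_{\nu j}(x))_j\big).\tag{3}$$
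These functions are concave on $X$. For agents in $I_s$ they take values in $[1,M]$, where $M:=T+1$.

We use Hoffman's error bound, whose constant has polynomial bit size for a rational matrix [Sch86, Chapter 10]. Together with (A1), it gives a computable integer $H\geq 2$, with $\log H=N^{O(1)}$, such that for all $i,t,j$:
$$\forall y\in Y,\ \forall x\in X,\ \exists\tilde y\in Y:\quad \tilde y^-=x,\quad\|\tilde y-y\|_1\le H\|x-y^-\|_1 .\tag{4}$$
We take $H$ large enough that every $f^i(\cdot,p)$, for $i\in I_0$ and $p\in P$, is $H$-Lipschitz. All distances are in the $\ell_1$ norm.

By (4), if $V_\nu$ is $L'$-Lipschitz then $\dot V_\nu$ is $H(H+L')$-Lipschitz. Applying $\rho$ preserves a common Lipschitz constant. Thus, for any prices and risk sets, all functions in (3) are $L$-Lipschitz, where
$$L:=H^2+\dots+H^{T+1}.$$
Only $\log L=N^{O(1)}$ will enter the running time.

Call a plan *time-consistent* if, at every node $\nu\neq o$, the move $y_\nu$ attains the maximum defining $\dot V_\nu(y_\nu^-)$. Such a plan is optimal. An equilibrium is time-consistent if all its plans are.

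**Lemma 2.** *A time-consistent equilibrium exists. If every vector in the agents' risk sets is positive, every equilibrium is time-consistent.*

*Proof.* Every plan satisfies $U_\nu\le V_\nu(x_\nu)$, and an optimal plan gives equality at the root. In the positive case $\rho$ is strictly increasing. Equality at $\nu$ then forces $f(y_{\nu j},p_{\nu j})+U_{\nu j}=\dot V_{\nu j}(x_\nu)$ for every $j$. So $y_{\nu j}$ attains the maximum in (3), and equality holds at $\nu j$. This proves the second claim.

For existence, replace each risk set $\mathcal Q$ by $(1-\theta)\mathcal Q+\theta u$, with $u$ uniform and $\theta\in(0,1)$. Add a player who chooses all prices to minimize $\sum_\nu p_\nu^\top e(y_\nu)$. Strategy sets are nonempty polytopes, and payoffs are continuous and concave in the player's own strategy. Hence a Nash equilibrium exists [Deb52]. It is an equilibrium of the perturbed market, and it is time-consistent by the first paragraph.

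Let $\theta\to0$ along a subsequence on which prices and plans converge. The functions (3) are $L$-Lipschitz in $x$ and, by backward induction, converge uniformly. Clearing and time consistency therefore pass to the limit. ∎

### 2.3 Equilibria and supporting cuts

**Proposition 3.** *Fix the prices and a plan of an agent in $I_s$. The plan is time-consistent if and only if there are affine functions $\ell_\nu,\dot\ell_\nu$ and vectors $\gamma_\nu\in\mathcal Q$, with $\ell_\nu=1$ at the leaves, such that at all nodes other than the root*
$$f(y,p_\nu)+\ell_\nu(y^+)\le\dot\ell_\nu(y^-)\quad\forall y\in Y,\quad\text{with equality at }y_\nu,\tag{5}$$
*and at all nodes other than the leaves*
$$\ell_\nu=\sum_j\gamma_{\nu,j}\,\dot\ell_{\nu j},\qquad\ell_\nu(x_\nu)=\rho\big((\dot\ell_{\nu j}(x_\nu))_j\big).\tag{6}$$
*In that case these functions are at least $1$ on $X$, they satisfy $\ell_\nu(x_\nu)=U_\nu\le M$ and $\dot\ell_\nu(y^-_\nu)\le M$, and they can be chosen $L$-Lipschitz.*

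*Proof.* Assume (5) and (6). Backward induction gives $V_\nu\le\ell_\nu$ and $\dot V_\nu\le\dot\ell_\nu$ on $X$, as well as $U_\nu=\ell_\nu(x_\nu)$. Therefore
$$f(y_\nu,p_\nu)+V_\nu(x_\nu)\ge f(y_\nu,p_\nu)+U_\nu=\dot\ell_\nu(y_\nu^-)\ge\dot V_\nu(y_\nu^-).$$
This proves time consistency and the bounds on the values.

Conversely, let the plan be time-consistent. Extend each $\dot V_\nu$ to the whole space by $\xi\mapsto\max_{x\in X}\big(\dot V_\nu(x)-L\|\xi-x\|_1\big)$, and extend $V_\nu$ by the second formula in (3). The extensions are finite, concave and $L$-Lipschitz. We choose tangents to them from the root down, starting with any tangent $\ell_o$ to $V_o$ at $x_o$.

Suppose $\ell_\nu$ is tangent to $V_\nu$ at $x_\nu$. The chain rule for a nondecreasing concave function of concave functions [HL01, Section D.4.3] writes it as $\sum_j\gamma_{\nu,j}\dot\ell_{\nu j}$. Here $\dot\ell_{\nu j}$ is tangent to $\dot V_{\nu j}$ at $x_\nu$, and $\gamma_\nu$ attains the minimum defining $\rho$. This is (6).

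The concave function $y\mapsto f(y,p_{\nu j})+V_{\nu j}(y^+)-\dot\ell_{\nu j}(y^-)$ is nonpositive on $Y$. By time consistency it vanishes at $y_{\nu j}$. By the optimality condition, $y_{\nu j}$ remains a maximizer when $V_{\nu j}$ is replaced by a suitable tangent $\ell_{\nu j}$ at $x_{\nu j}$. This is (5). At a leaf, the only tangent is the constant $1$. ∎

**Remark 4.** Let $\Gamma_\nu$ be the product of the weights $\gamma$ along the path to $\nu$. Up to sign conventions, $(\Gamma_\nu\nabla\ell_\nu,\Gamma_\nu)$ plays the role of the dual state of [dCL23]. We normalize it, and we keep the intercept of the cut too. The intercept records how profitable the chosen continuation equilibrium is, which affects the agent's worst-case probabilities at earlier nodes.

For the observer we take the constants $\ell^0_\nu=U^0_\nu$ and $\dot\ell^0_\nu=f^0(y_\nu,p_\nu)+U^0_\nu$. They satisfy (6) and the equality in (5).

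## 3 A finite Bellman operator for equilibria

Fix $\varepsilon\in(0,1]$ and set
$$\tau=\frac1{\lceil44\,nTM/\varepsilon\rceil},\qquad\delta=4\tau M,\qquad\eta=6n\delta .$$
Thus $\tau\le1/88$ and $11\,nT\delta\le\varepsilon$.

### 3.1 Homogeneous rounding

Uniform grids would need a number of points proportional to $L$. We round both states and cuts multiplicatively instead.

**States.** Let $k_0$ be the least integer with $(1-\tau)^{k_0}\le\tau/(nL)$. Split $[0,1]$ at the points $(1-\tau)^k$ and $1-(1-\tau)^k$, for $0\le k\le k_0$. A *cell* is a product of $n$ of the resulting closed intervals.

Two numbers $s,\tilde s$ in the same interval satisfy $\tilde s\ge(1-\tau)s-\tau/(nL)$, and so do $1-s$ and $1-\tilde s$. Hence, for $x,\tilde x$ in the same cell and every $i\in I_s$,
$$\operatorname{dist}\big(\tilde x^i,\ (1-\tau)x^i+\tau X^i\big)\le\tau/L.\tag{7}$$

**Cuts.** Let $\sigma\in(0,1]$ and $B\ge1$. Define $\mathcal L^i(\sigma,B)$ as the set of functions
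$$x\mapsto b_0+\sum_{d=1}^{n_i}\big(b_dx_d+b'_d(1-x_d)\big),\qquad b_0\geq1,$$
whose coefficients are either $0$ or integer powers of $1+\sigma/2$ in $[\sigma/(4n),2B]$.

Any affine $\ell$ with $1\le\ell\le B$ on $X^i$ can be written in this form with real coefficients in $[0,B]$: take $b_0=\min_{X^i}\ell$ and the positive and negative parts of the slopes. Round each coefficient up to an allowed value. This multiplies it by at most $1+\sigma/2$, or leaves it below $\sigma/(2n)$. Since $\ell\ge1$, the result $\lceil\ell\rceil\in\mathcal L^i(\sigma,B)$ satisfies
$$\ell\le\lceil\ell\rceil\le(1+\sigma)\ell\quad\text{on }X^i.\tag{8}$$
The constant $1$ is its own rounding. Outside the appendix we take $\sigma=\tau$ and $B=M+nL$.

**Lemma 5.** *Let $\ell$ be affine, $L$-Lipschitz and at least $1$ on $X^i$, with $\ell(x^i)\le M$. If $x$ and $\tilde x$ lie in the same cell, then $|\lceil\ell\rceil(\tilde x^i)-\ell(x^i)|\le\delta$.*

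*Proof.* By (7) and $\ell\geq 1$, we have $\ell(\tilde x^i)\ge(1-\tau)\ell(x^i)+\tau-\tau=(1-\tau)\ell(x^i)$. The same holds with $x$ and $\tilde x$ exchanged. By (8), the ratio $\lceil\ell\rceil(\tilde x^i)/\ell(x^i)$ lies between $1-\tau$ and $(1+\tau)/(1-\tau)\le1+4\tau$. ∎

**Definition 6.** A *label* $a$ consists of a cell $C$ and cuts $\ell^i\in\mathcal L^i(\tau,M+nL)$, for $i\in I_0$, that are at most $2M$ on $C$. We write $\underline v^i(a)$ and $\overline v^i(a)$ for the minimum and maximum of $\ell^i$ on $C$.

Each cell coordinate and each coefficient takes $(N/\varepsilon)^{O(1)}$ values. There are therefore $(N/\varepsilon)^{O(n)}$ labels.

### 3.2 The spot market test

Fix $(t,j)$ and two labels $\dot a=(C,\dot\ell)$ and $a'=(C',\ell')$. The pair *passes the spot test* if there are $p\in P$ and moves $y^i\in Y^i$ satisfying three conditions.

- **(S1)** The incoming states lie in $C$ and the outgoing states lie in $C'$.
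- **(S2)** For all $i\in I_s$ and $w\in Y^i$, we have $f^i(w,p)+\ell'^i(w^+)\le(1+\tau)\dot\ell^i(w^-)$. Moreover $f^0(y,p)+\ell'^0\le(1+\tau)\dot\ell^0$.
- **(S3)** Writing $f^i$ for the payoffs at $(y,p)$,
$$\sum_{i\in I_0}\Big[(1+\tau)\overline v^i(\dot a)-f^i-\underline v^i(a')\Big]+\sum_{i\in I\setminus I_s}\Big[\max_{w\in Y^i}f^i(w,p)-f^i\Big]+\Delta(y,p)\le\eta .$$

Each agent's profit is bilinear in $(y,p)$. The single constraint (S3) controls all of them, and it is convex because payments cancel.

**Lemma 7.** *The spot test is a linear feasibility problem of size $(N/\varepsilon)^{O(1)}$. In any solution, $\Delta(y,p)$ and each bracket in (S3) lie in $[0,\eta]$.*

*Proof.* By (S1) and (S2), all terms of (S3) are nonnegative. This proves the second claim.

The bilinear terms $-p^\top G^iy^i$ of the brackets sum to $-p^\top e(y)$, which cancels the bilinear term of $\Delta$. What remains of $\Delta$ is $\max_{p'\in P}(-p'^\top e(y))$. Every other nonlinear expression in (S2) and (S3) is a maximum over $w\in Y^i$ of an affine function of $w$, with coefficients affine in $p$. All these maxima are bounded from above in the test, so each can be replaced by its linear programming dual. ∎

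### 3.3 The risk test

Consider a stage $t$ and labels $a=(C,\ell)$ and $\dot a_j=(C,\dot\ell_j)$, $j\in[J]$, with a common cell. The tuple $(\dot a_j)_j$ is *tight* for $a$ if, for every $i\in I_0$,
$$\exists\gamma\in\mathcal Q^i_t:\ \sum_j\gamma_j\dot\ell^i_j\le(1+\tau)\ell^i\ \text{ on }X^i,\qquad\rho^i_t\big((\overline v^i(\dot a_j))_j\big)\ge\overline v^i(a)-\delta.\tag{9}$$
It is *valid* for $a$ if, for every $i\in I_0$,
$$\rho^i_t\big((\min\{\dot\ell^i_j,M\})_j\big)\le(1+5\tau)\ell^i\ \text{ on }X^i,\qquad\rho^i_t\big((\overline v^i(\dot a_j))_j\big)\ge\overline v^i(a)-2\delta.\tag{10}$$
Exact equilibria will produce tight tuples, and valid tuples will suffice to build ε-equilibria.

Like the dual stage problem of [dCL23], these conditions couple all outcomes. There are exponentially many tuples, but they can be searched one outcome at a time.

**Lemma 8.** *Given a label $a$ and sets of labels $\dot S_1,\dots,\dot S_J$, one can in time $(N/\varepsilon)^{O(nK)}$ either find a tuple in $\prod_j\dot S_j$ that is valid for $a$, or correctly report that none is tight for $a$.*

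The proof is in Appendix A.

## 4 Computing and bounding equilibria

### 4.1 The algorithm

> **Algorithm 1.**
> 1. Let $S_T$ be the set of labels whose cuts all equal $1$.
> 2. For $t=T,\dots,1$:
>    - For each $j$, let $\dot S_{tj}$ be the set of labels $\dot a$ that pass the spot test with some $a'\in S_t$. Store one such $a'$ and a solution $(y,p)$.
>    - Let $S_{t-1}$ be the set of labels for which Lemma 8 finds a valid tuple in $\prod_j\dot S_{tj}$. Store that tuple.
> 3. Return the set $R$ of labels in $S_0$ whose cell contains the initial state.

The stored data form a finite automaton. From a label in $S_{t-1}$ and an outcome $j$, it outputs a price, suggested moves, and a label in $S_t$.

**Theorem 9.** *Assume (A1)–(A3), with rational stage data of bit size $N$, and let $\varepsilon\in(0,1]$. Algorithm 1 runs in time $(N/\varepsilon)^{O(nK)}$, and $R$ is nonempty. Moreover:*

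*(a) Every $a\in R$ yields an ε-equilibrium with $|U^i_o-\overline v^i(a)|\le\varepsilon$ for all $i\in I_0$. Its prices are those of the automaton started at $a$. Along any scenario, its moves are obtained by solving at most one linear program of size $(N/\varepsilon)^{O(1)}$ per stage and agent.*

*(b) For every time-consistent equilibrium, some $a\in R$ satisfies $U^i_o\le\overline v^i(a)\le U^i_o+\varepsilon$ for all $i\in I_0$.*

In particular, the observer's value in every time-consistent equilibrium lies in
$$\Big[\min_{a\in R}\overline v^0(a)-\varepsilon,\ \ \max_{a\in R}\overline v^0(a)\Big],$$
and each endpoint is within $2\varepsilon$ of its value in a computed ε-equilibrium. By Lemma 2, the interval covers every equilibrium when, for instance, all agents use a mean-AV@R with positive weight on a full-support mean.

### 4.2 Proof of Theorem 9

The running time follows from the number of labels and Lemmas 7 and 8.

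**Step 1: no time-consistent equilibrium is lost.** Take such an equilibrium, with the $L$-Lipschitz cuts of Proposition 3. At each node choose a cell $C_\nu$ containing the joint state $x_\nu$, and set
$$a_\nu=(C_\nu,\lceil\ell_\nu\rceil),\qquad\dot a_{\nu j}=(C_\nu,\lceil\dot\ell_{\nu j}\rceil).$$
These are labels, by Lemma 5 and $\delta\le M$.

The pair $(\dot a_\nu,a_\nu)$ passes the spot test with the equilibrium price and moves. Condition (S1) is clear. Since $f^i\ge0$, (5) and (8) give (S2):
$$f^i(w,p_\nu)+\lceil\ell^i_\nu\rceil(w^+)\le(1+\tau)\big(f^i(w,p_\nu)+\ell^i_\nu(w^+)\big)\le(1+\tau)\lceil\dot\ell^i_\nu\rceil(w^-).$$
The same computation applies to the observer. In (S3), the clearing gap and the brackets of stateless agents vanish. By Lemma 5 and the equality in (5), each other bracket is at most $\tau M+(2+\tau)\delta\le3\delta$. Their sum is at most $3(n+1)\delta\le\eta$.

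The tuple $(\dot a_{\nu j})_j$ is tight for $a_\nu$. The first part of (9) follows from (6) and (8). For the second, Lemma 5 gives
$$\rho^i\big((\overline v^i(\dot a_{\nu j}))_j\big)\ge\rho^i\big((\dot\ell^i_{\nu j}(x^i_\nu))_j\big)=\ell^i_\nu(x^i_\nu)\ge\overline v^i(a_\nu)-\delta .$$

By backward induction, $a_\nu\in S_t$ for every node of depth $t$. Thus $a_o\in R$, and $U^i_o\le\overline v^i(a_o)\le U^i_o+\delta$. This proves (b). With Lemma 2, it also shows that $R\ne\emptyset$.

**Step 2: labels bound the best responses.** Now start the automaton at any $a\in R$. It assigns to the nodes labels $a_\nu,\dot a_\nu$ with cuts $\ell_\nu,\dot\ell_\nu$, prices $p_\nu$, and suggested moves $\hat y_\nu$. These moves need not form plans, because consecutive states agree only up to a cell.

Let $\hat U^i_\nu$ be given by (1) for the suggested moves. For $i\in I_s$, let $V^i_\nu$ and $\dot V^i_\nu$ be the best-response values (3) at these prices. For the observer, put $V^0_\nu=\hat U^0_\nu$ and $\dot V^0_\nu=f^0(\hat y_\nu,p_\nu)+\hat U^0_\nu$. We claim that, for $i\in I_0$ and $\nu$ of depth $t$,
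$$V^i_\nu\le(1+7\tau)^{T-t}\,\ell^i_\nu\ \text{ on }X^i,\qquad\hat U^i_\nu\ge\overline v^i(a_\nu)-(T-t)(\eta+2\delta).\tag{11}$$

Both inequalities hold at the leaves. Assume them at the children of $\nu$. From (S2), $f^i\ge0$ and $\dot V^i_{\nu j}\le M$, we get
$$\dot V^i_{\nu j}\le(1+7\tau)^{T-t-1}(1+\tau)\min\{\dot\ell^i_{\nu j},M\}.$$
Apply $\rho^i$, which is monotone and positively homogeneous. The first part of (10), with $(1+\tau)(1+5\tau)\le1+7\tau$, gives the first inequality of (11).

By Lemma 7, the suggested payoff $f^i$ at $\nu j$ satisfies $f^i+\overline v^i(a_{\nu j})\ge\overline v^i(\dot a_{\nu j})-\eta$. The second part of (10) then gives the second inequality of (11).

Since $V^i_o\le M$ and $(1+7\tau)^{-T}\ge1-7\tau T$, we obtain at the root
$$V^i_o(x^i_o)\le\overline v^i(a)+2T\delta,\qquad\hat U^i_o\ge\overline v^i(a)-T(\eta+2\delta).\tag{12}$$

**Step 3: restoring the dynamics.** Correcting each mismatch by (4) alone could amplify an error of order $\tau$ by $H^T$. We absorb almost all of it by convexity instead.

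Let $\alpha_t=(1-\tau)^t$. Stateless agents play their suggested moves. At a node $\nu$ of depth $t$, an agent of $I_s$ whose actual incoming state is $x$ plays
$$y_\nu\in\arg\min\Big\{\operatorname{dist}\big(y,\ \alpha_t\hat y_\nu+(1-\alpha_t)Y\big):\ y\in Y,\ y^-=x\Big\}.\tag{13}$$
This defines a plan. Problem (13) is a linear program in which $x$, $\alpha_t$ and $\hat y_\nu$ affect only the right-hand side. If basic solutions are used, bit sizes grow additively from stage to stage.

Let $d_0=0$ and $d_{t+1}=H(d_t+\tau/L)$. Put $\hat x_\nu=\hat y_\nu^+$ and $\hat x_o=x_o$. We show by induction that the value of (13) is at most $d_t$. This implies
$$\operatorname{dist}\big(x_\nu,\ \alpha_t\hat x_\nu+(1-\alpha_t)X\big)\le d_t,\tag{14}$$
which also holds at the root.

Assume (14) at $\nu$. The states $\hat x_\nu$ and $\hat y^-_{\nu j}$ come from the same cell. By (7) and convexity of $X$, there is $\xi\in X$ such that $x_\nu$ is within $d_t+\tau/L$ of
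$$\alpha_{t+1}\hat y^-_{\nu j}+(1-\alpha_{t+1})\xi .$$
By (A1), some move $w$ has $w^-=\xi$. Apply (4) to the move $\alpha_{t+1}\hat y_{\nu j}+(1-\alpha_{t+1})w$ and the state $x_\nu$. This bounds the value of (13) at $\nu j$ by $d_{t+1}$, and completes the induction.

The definition of $L$ gives $Hd_t\le\tau$, and we have $1-\alpha_t\le T\tau$. Payoffs are affine in the moves, $H$-Lipschitz, and lie in $[0,1]$. Hence, for every $p'\in P$ and $i\in I_s$,
$$\begin{aligned}|f^i(y^i_\nu,p')-f^i(\hat y^i_\nu,p')|&\le(T+1)\tau=\delta/4,\\|f^0(y_\nu,p')-f^0(\hat y_\nu,p')|&\le(T+n)\tau\le n\delta/4.\end{aligned}\tag{15}$$

**Step 4: conclusion.** Risk measures are monotone and commute with the addition of constants. So (15) gives $|U^i_o-\hat U^i_o|\le nT\delta/4$ for $i\in I_0$. Combine this with (12), and with $U^i_o\le V^i_o(x^i_o)$ for $i\in I_s$. We get
$$|U^i_o-\overline v^i(a)|\le9nT\delta\quad(i\in I_0),\qquad V^i_o(x^i_o)-U^i_o\le11nT\delta\quad(i\in I_s).$$
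Both bounds are at most ε.

By Lemma 7, a stateless agent loses at most $\eta$ at each node, hence at most $T\eta\le\varepsilon$ in total.

Finally,
$$\Delta(y,p)=\max_{p'\in P}\sum_{i\in I}\big(f^i(y^i,p)-f^i(y^i,p')\big).$$
By Lemma 7 and (15), each clearing gap is at most $\eta+n\delta/2\le\varepsilon/T$. This proves (a). ∎

**Remark 10.** Suppose the best-response functions are $L_0$-Lipschitz for all prices, the analogue of the hypothesis used in [dCL23]. Steps 2 and 4 apply at any node and give $V^i_\nu(\hat x^i_\nu)-U^i_\nu\le\varepsilon$. By (14), $\|x^i_\nu-\hat x^i_\nu\|_1\le\varepsilon$. Each plan is then $(1+L_0)\varepsilon$-optimal from every node, however unlikely that node is.

### 4.3 Dependence on the state dimension

Under the Exponential Time Hypothesis (ETH), no algorithm decides whether a graph on $J$ vertices has a clique of size $m$ in time $F(m)J^{o(m)}$, for any computable $F$ [CHKX06].

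**Proposition 11.** *Under ETH, no algorithm finds the first-stage moves of an ε-equilibrium in time $F(n)(N/\varepsilon)^{o(n)}$, for computable $F$, on all markets satisfying (A1)–(A3). This holds even with one agent and $K=1$.*

*Proof.* Take a simple graph on $[J]$ and $2\le m\le J$. The agent does not trade, and uses the worst-case risk measure, which is (2) with $\underline q=0$ and $\overline q=1$. It has $n=2m+1$ states, carried over unless stated otherwise.

At stage $1$ it chooses and stores $u\in[0,1]$, at cost $u/2$. At stage $1+s$, for $s\in[m]$, the outcome $j_s$ is stored as $(\xi_s,\xi'_s)=(j_s/J,\,j_s^2/J^2)$. The affine function $D_{s,v}=J^2\xi'_s-2vJ\xi_s+v^2$ then equals $(j_s-v)^2$. At stage $m+2$ the cost is
$$\Big(\sum_{s<s'}\ \max_{v,v'\text{ adjacent}}\big(1-D_{s,v}-D_{s',v'}\big)_+-\binom m2+1-u\Big)_+ .$$
This convex function has a linear epigraph formulation of polynomial size, with variables bounded by $J^{O(1)}$, for which (A1) holds. It equals $1-u$ if $j_1,\dots,j_m$ form a clique, and $0$ otherwise.

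Given $u$, the least worst-case total cost is thus $1-u/2$ if the graph has an $m$-clique, and $u/2$ if not. A $1/5$-optimal plan has $u\ge3/5$ in the first case and $u\le2/5$ in the second. After rescaling to meet (A2), both $N$ and $1/\varepsilon$ are $J^{O(1)}$. ∎

For fixed $K$, the order of the exponent in Theorem 9 is therefore already required by a single risk-averse planner. We do not know whether the dependence on $K$ is necessary. The result is a complexity bound: its constants are not optimized, and we make no claim about practical speed. As usual, an ε-equilibrium need not be close to an exact one.

## A Proof of Lemma 8

Discard the labels whose cell differs from that of $a$. For $i\in I_0$, let $\mathcal Q^{ik}$ be the sets (2) whose convex hull is $\mathcal Q^i_t$, and let $\rho^{ik}$ be their risk measures. Then $\rho^i_t=\min_k\rho^{ik}$. Dualizing the constraint $\sum_jq_j=1$ gives
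$$\rho^{ik}(z)=\max_{r\in\mathbb R}\ r+\sum_jh^{ik}_j(z_j-r),\qquad h^{ik}_j(s)=\min\{\underline q^{ik}_js,\ \overline q^{ik}_js\}.\tag{16}$$
The maximum is attained at one of the $z_j$. Set $\mu=\tau/(JM)$ and $\sigma=\tau/(2J)$.

**The search.** Enumerate all choices of thresholds $r^{ik}$ among the values that $\overline v^i$ takes on labels with this cell. For each choice, process the outcomes $j=1,\dots,J$ in order.

At step $j$, choose one label $\dot a_j\in\dot S_j$. For each pair $(i,k)$, also choose a weight $g^{ik}_j\in\underline q^{ik}_j+\mu\mathbb N$ with $g^{ik}_j\le\overline q^{ik}_j$. For each pair, keep three running quantities:

- the sum $m^{ik}$ of the weights;
- the sum $s^{ik}$ of the numbers $h^{ik}_j(\overline v^i(\dot a_j)-r^{ik})$, each rounded down to a multiple of $\mu$;
- an affine function $A^{ik}$, initially $1$, updated to $\lceil A^{ik}+g^{ik}_j\dot\ell^i_j\rceil$ with the rounding (8) of mesh $\sigma$.

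Since $(1+\sigma)^J\le1+\tau$, the functions $A^{ik}$ stay between $1$ and a bound $B'$ with $\log B'=N^{O(1)}$. So they can be kept in $\mathcal L^i(\sigma,B')$. After the last step,
$$\sum_jg^{ik}_j\dot\ell^i_j\ \le\ A^{ik}-1\ \le\ (1+\tau)\sum_jg^{ik}_j\dot\ell^i_j+\tau\quad\text{on }X^i.\tag{17}$$

After each step, retain one sequence of choices for each reachable value of the running quantities. Accept a final value if, for every $i\in I_0$:

1. $1-J\mu\le m^{ik}\le1$ for all $k$;
2. $r^{ik}+s^{ik}\ge\overline v^i(a)-2\delta$ for all $k$;
3. $\sum_k\phi_k(A^{ik}-1)\le(1+4\tau)\ell^i$ on $X^i$, for some probability vector $\phi$.

The last condition is a linear program, with one constraint per vertex of $X^i$.

**Running time.** At a given step, $m^{ik}$ and $s^{ik}$ take $(N/\varepsilon)^{O(1)}$ values, because $1\le\overline v^i\le2M$. The threshold $r^{ik}$ and the function $A^{ik}$ take $(N/\varepsilon)^{O(n_i+1)}$ values. As $\sum_{i\in I_0}(n_i+1)\le2n+1$, the whole search takes time $(N/\varepsilon)^{O(nK)}$.

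**An accepted tuple is valid.** Condition 2 and (16) give the second part of (10). By condition 1 and $\sum_j\overline q^{ik}_j\ge1$, each $g^{ik}$ can be increased to a vector $\gamma^{k}\in\mathcal Q^{ik}$ by adding mass at most $J\mu$. The vector $\sum_k\phi_k\gamma^k$ belongs to $\mathcal Q^i_t$. Using (17), condition 3 and $\ell^i\ge1$, we get
$$\rho^i_t\big((\min\{\dot\ell^i_j,M\})_j\big)\le\sum_k\phi_k\sum_jg^{ik}_j\dot\ell^i_j+J\mu M\le(1+4\tau)\ell^i+\tau\le(1+5\tau)\ell^i .$$

**A tight tuple leads to acceptance.** Write the vector $\gamma$ of (9) as $\sum_k\phi_k\gamma^k$, with $\gamma^k\in\mathcal Q^{ik}$. Round each $\gamma^k_j$ down to an allowed weight $g^{ik}_j$. Choose thresholds that are optimal in (16) for $z=(\overline v^i(\dot a_j))_j$.

Condition 1 holds by construction. Condition 2 follows from (9) and $J\mu\le\delta$. By (17) and (9),
$$\sum_k\phi_k(A^{ik}-1)\le(1+\tau)^2\ell^i+\tau\le(1+4\tau)\ell^i,$$
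which is condition 3. Acceptance depends only on the thresholds and the running quantities, so the sequence retained for this final value is accepted too. ∎
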